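# A Short Proof of the Generalization Bound for Semi-Supervised Regression with Noisy Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Kim (2026) bound the excess risk of ridge regression on kernel eigenfeatures learned from noisy proxy covariates. We give a short, self-contained proof of their main theorem. We introduce one deterministic norm, which measures the leading population coordinates in $L_2$ and the remaining ones in the RKHS. On the learned eigenspace this norm is equivalent to the $L_2$ norm, so the learned features never enter a probabilistic estimate. The theorem then follows from second moments and the ridge normal equation. The proof gives explicit finite-sample constants, needs only square-integrable responses, and omits one of the three original sampling conditions.

## 1. Introduction

A simple way to use unlabeled data is to compute the top $s$ kernel eigenfunctions from all $N$ covariates and regress the $n$ available labels on them (Ji et al., 2012). Kim and Kim (2026), cited below as KK, analyze this method when every covariate is replaced by a noisy proxy and the regression function may lie outside the reproducing kernel Hilbert space (RKHS).

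The difficulty is that the labeled covariates also help to determine the features, so the rows of the design matrix are dependent. KK handle this by comparing the learned basis with the population basis, in four stages:

1. They solve two Sylvester equations by operator integrals (their Lemma A.5).
2. They pass to the Hilbert–Schmidt norm and align the bases by a singular value decomposition (Technical Lemma 1).
3. They carry the alignment error through two Gram matrices and a decomposition of the residual score (Technical Lemma 3).
4. They treat the response noise separately, by conditioning and a net argument (Lemma A.8).

Our proof replaces the first stage by a few lines and needs none of the constructions in the other three. We prove two inequalities that hold on the entire RKHS, in a norm chosen before seeing the data. Restricting them to the learned space is a deterministic step.

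### 1.1 Principal Component Regression and Changes of Norm

The closest technique is the change of norm in kernel ridge and principal component regression, which uses $\|h\|_{L_2}^2+\mu\|h\|_{\mathcal H}^2$ (Caponnetto and De Vito, 2007; Hsu et al., 2014; Dicker et al., 2016; Hucker and Wahl, 2022, Section 3.2). With $\mu=\lambda_s$, that norm leads to the effective dimension $\sum_j\lambda_j/(\lambda_j+\lambda_s)$. KK assume only an upper bound on the eigenvalues, so this sum can be much larger than $s$. We whiten the first $s$ coordinates and leave the others unchanged, which keeps the variance of order $s/n$ for every spectrum.

The supporting ideas are classical. Lemma A.1 is the $\sin\Theta$ inequality of Davis and Kahan (1970), proved by their inverse-norm argument and stated with the population gap, as in Yu et al. (2015). Viewing a nearby subspace as a graph over the unperturbed one is standard (Stewart, 1973). Comparing norms on a cone is familiar from restricted eigenvalue arguments (Bickel et al., 2009). The first estimate of Lemma A.2 is the operator deviation calculation of KK. All the estimates we need are proved below.

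We know of no proof of the theorem other than that of KK. Ji et al. (2012) assume bounds on the empirical eigenfunctions and use noiseless labels. Hucker and Wahl (2022) treat a well-specified model with $N=n$. Seo et al. (2026) extend the estimator to metric-space responses under a source condition. In these three papers the covariates are observed exactly.

### 1.2 Main results and contributions

Theorem 3.1 is a finite-sample bound under fewer assumptions than KK make. It implies their main theorem, restated as Theorem 3.2, term by term. Appendices A.1–A.3 contain the complete proof of both. The same lemmas also give KK's bounds for regression and prediction error, approximate eigenspaces, and distribution regression.

## 2. Set Up and Notation

Let $(X_i,\widehat X_i,Y_i)$, $i\le N$, be independent copies of $(X,\widehat X,Y)$. The latent covariate $X$ and its proxy $\widehat X$ lie in a space $\mathcal X$, and $Y$ is real. The learner sees all $N$ proxies and the first $n\le N$ responses.

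Let $\kappa$ be a measurable kernel on $\mathcal X$ with $\kappa(x,x)\le1$ and separable RKHS $\mathcal H$. Put $k_x=\kappa(x,\cdot)$. On $\mathcal H$, unmarked norms and inner products are those of the RKHS, and

$$
\|h\|_2^2=\mathbb E\,h(X)^2,\qquad \|h\|_n^2=\frac1n\sum_{i\le n}h(\widehat X_i)^2 .
$$

In $\|h\|_2$ and in test risks, a fitted function is held fixed. With $(u\otimes v)h=\langle v,h\rangle u$, define

$$
L=\mathbb E[k_X\otimes k_X],\qquad \widehat L_m=\frac1m\sum_{i\le m}k_{\widehat X_i}\otimes k_{\widehat X_i}.
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $L$, with eigenfunctions $\phi_j$ normalized by $\|\phi_j\|_2=1$. The eigengap and the proxy error are

$$
\Delta_s=\lambda_s-\lambda_{s+1},\qquad \omega^2=\mathbb E\|k_{\widehat X}-k_X\|^2 .
$$

## 3. Regression on Proxy Eigenfeatures

### 3.1 Estimation

Let $\widehat V$ be the span of $s$ leading orthonormal eigenvectors of $\widehat L_N$, with ties broken arbitrarily. For $\xi\ge0$, the estimator $\widehat g$ is any solution of

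$$
\min_{h\in V}\ \frac1n\sum_{i\le n}\{Y_i-h(\widehat X_i)\}^2+\xi\|h\|^2 \tag{1}
$$

with $V=\widehat V$. This is KK's estimator, because their coefficient penalty in an $\mathcal H$-orthonormal basis equals $\|h\|^2$.

### 3.2 Generalization Error Bounds

We use three conditions.

- **(C1)** *Target.* $\mathbb EY^2<\infty$, and $\mathbb E\{Y-h(X)\}^2$ attains its minimum $\sigma^2$ over $\mathcal H$ at some $g$ with $\|g\|\le R$.
- **(C2)** *Bounded leading eigenfunctions.* $|\phi_j(x)|\le M$ for all $j\le s$ and $x\in\mathcal X$.
- **(C3)** *Eigengap.* $\Delta_s>0$.

Write

$$
K=M^2s+1,\qquad \nu=\frac{N^{-1/2}+2\omega}{\Delta_s}.
$$

**Theorem 3.1 (Finite-sample bound).** *Assume (C1)–(C3) and let $t>0$. With probability at least $1-1/t-4K/\sqrt n-8\nu/\sqrt{\lambda_s}$, simultaneously for all $\xi\ge0$,*

$$
\|\widehat g-g\|_2\le t\Big\{3R\sqrt{\lambda_{s+1}}+(12R+2\sigma)\,\nu+3\sigma\sqrt{K/n}\Big\}+2R\sqrt\xi . \tag{2}
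$$

In KK's model, $\mathcal X$ is compact with metric $D$, $\kappa$ is a Mercer kernel, and $Y=f(X)+\mu$ with $f\in L_2$. Their assumptions are as follows.

- **(A1)** The noise $\mu$ is centered and uniformly sub-Gaussian given $(X,\widehat X)$, and $D(X,\widehat X)$ has sub-Gaussian moments at scale $\theta$.
- **(A2)** $\kappa(x,x)\le1$ and $\|k_x-k_{x'}\|\le L_\kappa D(x,x')^{\beta_\kappa}$, with $0<\beta_\kappa\le1$.
- **(A3)** $\lambda_j\le a^2j^{-q}$, with $q>2$.
- **(A4)** The $\phi_j$ are uniformly bounded and satisfy a Hölder condition with exponent $\beta_\phi$.
- **(A5)** $\Delta_s>0$, and $\|\widehat L_N-L\|_{\rm op}\le\Delta_s/3$ with probability tending to one.
- **(A6)** The best-in-class predictor $g$ exists and $\|g\|\le R$.

Their proxy envelope $C_{\beta',\theta}$, where $\beta'=\min\{\beta_\kappa,\beta_\phi\}$, by definition dominates both $\mathbb E D(X,\widehat X)^{2\beta_\kappa}$ and its square root (KK, Appendix A.1.1). Hence (A2) gives

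$$
\omega+\omega^2\lesssim C_{\beta',\theta}. \tag{3}
$$

Limits are taken as $n\to\infty$, with $s,N,\theta,\xi$ depending on $n$. For a gap bound $0<r_s\le\Delta_s$, the sampling conditions of KK, stated in the same appendix, are

$$
\frac{s^2}{n}\to0,\qquad \frac{N^{-1}+C_{\beta',\theta}}{\lambda_sr_s^2}\to0, \tag{4}
$$

together with $n\lambda_s\ge c_*>0$. We do not need this last condition.

**Theorem 3.2 (KK, Theorem 3.2).** *Under (A1)–(A6) and (4),*

$$
\|\widehat g-g\|_2^2=O_P(R_{s,n,N}^2),\qquad R_{s,n,N}^2=s^{-q}+\frac{N^{-1}+C_{\beta',\theta}}{r_s^2}+\frac sn+\xi .
$$

**Corollary 3.3 (KK, Theorems 3.3 and 3.4).** *Under the same conditions,*

$$
\|\widehat g-f\|_2^2=\|g-f\|_2^2+O_P(R_{s,n,N}^2),\qquad 
\mathbb E\{Y-\widehat g(\widehat X)\}^2=\sigma^2+O_P(R_{s,n,N}^2),
$$

*where $\sigma^2=\|g-f\|_2^2+\mathbb E\mu^2$.*

### 3.3 Approximate eigenspaces

The proof uses $\widehat V$ only through its dimension and its angle to the population eigenspace. It therefore covers approximate eigensolvers.

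**Corollary 3.4 (KK, Theorem 3.7).** *Assume the conditions of Theorem 3.2. Let $\widetilde V\subset\mathcal H$ be an $s$-dimensional space whose orthogonal projector is within $\varepsilon_{\rm spec}$ of that of $\widehat V$ in operator norm, where $\varepsilon_{\rm spec}^2/\lambda_s\to0$. Then a solution $\widetilde g$ of (1) with $V=\widetilde V$ satisfies*

$$
\|\widetilde g-g\|_2^2=O_P(R_{s,n,N}^2+\varepsilon_{\rm spec}^2).
$$

KK require the solver's randomness to be independent of the response noise. Here $\widetilde V$ may even depend on the labels.

## 4. Application to Distribution Regression

Let $X=P$ be a probability distribution and $\widehat X=\widehat P$ an estimate of it from $m$ draws. KK's conditions (B1)–(B6) are (A1)–(A6) on this space, with $\theta$ replaced by a rate $\rho(m)\to0$. They give $\omega\lesssim\rho(m)^{\beta_\kappa}$, so (3) holds with $a_m=\rho(m)^{\beta'}+\rho(m)^{2\beta'}$ in place of $C_{\beta',\theta}$.

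Our proofs use the proxy mechanism only through (3). Thus Theorem 3.2 and Corollary 3.3 hold with the same substitution in (4) and in the rate. These are Proposition 4.1 and Theorem 4.2 of KK.

## 5. Discussion

The second condition in (4) makes the angle between the learned and population spaces $o_P(\sqrt{\lambda_s})$. At such an angle, the RKHS norm of the tail of any learned function is at most the $L_2$ norm of the function. The whole tail then costs as much as one extra feature, which is the $1$ in $K=M^2s+1$. This explains why reusing the labeled covariates is harmless, and why noise and misspecification can be treated as a single residual. We do not claim that the eigengap requirement in (4) is optimal.

## Appendix A. Proofs

### A.1 Notation and basic identities

Let $\Pi$ be the $\mathcal H$-orthogonal projector onto $\operatorname{span}\{\phi_1,\dots,\phi_s\}$, and let $Q=I-\Pi$. The functions $\sqrt{\lambda_j}\phi_j$, $j\le s$, form an orthonormal basis of the range of $\Pi$. Since $\|k_x\|\le1$, we have $|h(x)|\le\|h\|$ and $\Delta_s\le\lambda_s\le1$. Since $\|h\|_2^2=\langle h,Lh\rangle$ and $L$ commutes with $\Pi$,

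$$
\sqrt{\lambda_s}\,\|\Pi h\|\le\|\Pi h\|_2\le\|h\|_2,\qquad \|Qg\|_2\le R\sqrt{\lambda_{s+1}}. \tag{5}
$$

Put $e=Y-g(X)$ and $e_i=Y_i-g(X_i)$. Then $\mathbb Ee^2=\sigma^2$, and the first-order condition for $g$ is $\mathbb E[e\,k_X]=0$.

**The mixed norm.** Let $T$ be the self-adjoint operator that multiplies $\phi_j$ by $\lambda_j^{-1/2}$ for $j\le s$ and is the identity on the range of $Q$. Define

$$
\|h\|_*^2=\|T^{-1}h\|^2=\|\Pi h\|_2^2+\|Qh\|^2 .
$$

We have $\|T\|_{\rm op}\le\lambda_s^{-1/2}$ and, for every $x$,

$$
\|Tk_x\|^2=\sum_{j\le s}\phi_j(x)^2+\|Qk_x\|^2\le K. \tag{6}
$$

**Four random variables.** The sample enters the proof through

$$
\delta=\frac{2\|\widehat L_N-L\|_{\rm op}}{\Delta_s},\qquad 
A=\|T(\widehat L_n-L)T\|_{\rm op},\qquad 
B=\Big\|\frac1n\sum_{i\le n}e_i\,Tk_{\widehat X_i}\Big\|,
$$

$$
W=\Big[\frac1n\sum_{i\le n}\big\{|Qg(X_i)|+2R\|k_{\widehat X_i}-k_{X_i}\|\big\}^2\Big]^{1/2}.
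$$

None of them involves an empirical eigenvector. Substituting $h=T(T^{-1}h)$ into $\|h\|_n^2-\|h\|_2^2=\langle h,(\widehat L_n-L)h\rangle$ and into $h(x)=\langle h,k_x\rangle$ gives, for all $h\in\mathcal H$,

$$
\|h\|_n^2\ge\|h\|_2^2-A\|h\|_*^2,\qquad \frac1n\sum_{i\le n}e_i\,h(\widehat X_i)\le B\|h\|_* . \tag{7}
$$

### A.2 Auxiliary lemmas

**Lemma A.1 (Angle).** *Every $h\in\widehat V$ satisfies $\|Qh\|\le\delta\|h\|$.*

*Proof.* Put $\varepsilon=\|\widehat L_N-L\|_{\rm op}$. We may assume $\varepsilon<\Delta_s/2$, since otherwise $\delta\ge1$. By the min–max principle, the eigenvalues of $\widehat L_N$ on $\widehat V$ are at least $\lambda_s-\varepsilon>0$.

Let $h$ maximize $\|Qh\|$ over unit vectors of $\widehat V$, and call the maximum $\alpha\le1$. Write $h=\widehat L_Nv$ with $v\in\widehat V$ and $\|v\|\le1/(\lambda_s-\varepsilon)$. Since $\|Qv\|\le\alpha\|v\|$,

$$
\alpha=\|Q\widehat L_Nv\|\le\|LQv\|+\varepsilon\|v\|\le\frac{\lambda_{s+1}\alpha+\varepsilon}{\lambda_s-\varepsilon}.
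$$

Rearranging gives $\alpha\Delta_s\le(1+\alpha)\varepsilon\le2\varepsilon$. ∎

**Lemma A.2 (Expectations).**

$$
\mathbb E\delta\le2\nu,\qquad \mathbb EA\le\frac K{\sqrt n}+\nu,\qquad \mathbb EB\le\sigma\sqrt{\frac Kn}+\frac{\sigma\nu}2,\qquad \mathbb EW\le R\sqrt{\lambda_{s+1}}+R\nu .
$$

*Proof.* Let $Z,\widehat Z$ be square-integrable random elements of a Hilbert space, and let $\widehat Z_i$ be independent copies of $\widehat Z$. Centering at $\mathbb E\widehat Z$ and adding variances gives

$$
\mathbb E\Big\|\frac1m\sum_{i\le m}\widehat Z_i-\mathbb EZ\Big\|\le\Big(\frac{\mathbb E\|\widehat Z\|^2}{m}\Big)^{1/2}+\mathbb E\|\widehat Z-Z\| .
$$

We apply this three times. In each row below, $Z$ is $\widehat Z$ with $k_X$ in place of $k_{\widehat X}$. Operators carry the Hilbert–Schmidt norm, which dominates the operator norm.

| $\widehat Z$ | $m$ | $\mathbb EZ$ | bound on $\mathbb E\Vert\widehat Z\Vert^2$ | bound on $\mathbb E\Vert\widehat Z-Z\Vert$ |
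|---|---|---|---|---|
| $k_{\widehat X}\otimes k_{\widehat X}$ | $N$ | $L$ | $1$ | $2\omega$ |
| $T(k_{\widehat X}\otimes k_{\widehat X})T$ | $n$ | $TLT$ | $K^2$ | $2\omega/\lambda_s$ |
| $e\,Tk_{\widehat X}$ | $n$ | $0$ | $\sigma^2K$ | $\sigma\omega/\sqrt{\lambda_s}$ |

The fourth column follows from $\|u\otimes v\|_{\rm HS}=\|u\|\|v\|$ and (6). The fifth follows from $u\otimes u-v\otimes v=(u-v)\otimes u+v\otimes(u-v)$, the bound on $\|T\|_{\rm op}$, and Cauchy–Schwarz.

For $W$, Minkowski's inequality and (5) give $\mathbb EW\le(\mathbb EW^2)^{1/2}\le R\sqrt{\lambda_{s+1}}+2R\omega$. All four claims now follow from $\omega\le\omega/\sqrt{\lambda_s}\le\omega/\lambda_s\le\nu/2$. ∎

The last lemma is deterministic, so its subspace may depend on the data in any way.

**Lemma A.3 (Ridge regression on a nearby subspace).** *Suppose $A\le1/4$. Let $V\subset\mathcal H$ have dimension $s$ and satisfy $\|Qh\|\le\eta\|h\|$ for all $h\in V$, where $\eta\le\sqrt{\lambda_s}/2$. Then every solution $g_V$ of (1) satisfies*

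$$
\|g_V-g\|_2\le3B+2W+R\big(\sqrt{\lambda_{s+1}}+5\eta+2\sqrt\xi\big).
$$

*Proof.* *Step 1: compare the norms on $V$.* Let $h\in V$. As $\eta\le1/2$, we have $\|h\|\le\|\Pi h\|+\|h\|/2$. With (5), this gives

$$
\|h\|\le2\|\Pi h\|\le2\|h\|_2/\sqrt{\lambda_s}. \tag{8}
$$

Hence $\|Qh\|\le\eta\|h\|\le\|h\|_2$, and so $\|h\|_*^2\le2\|h\|_2^2$. The first inequality in (7) now gives $\|h\|_n^2\ge\|h\|_2^2/2$. Therefore

$$
\|h\|_2\le\sqrt2\,\|h\|_n,\qquad \|h\|_*\le2\|h\|_n\qquad(h\in V). \tag{9}
$$

*Step 2: match the leading coordinates of $g$.* By (8), $\Pi$ is injective on $V$. Both $V$ and the range of $\Pi$ have dimension $s$, so some $h_0\in V$ has $\Pi h_0=\Pi g$. By (8) again, $\|h_0\|\le2R$. Since $g-h_0=Qg-Qh_0$, we have the pointwise bound $|g-h_0|\le|Qg|+2R\eta$. Put

$$
b_i=g(X_i)-h_0(\widehat X_i)=(g-h_0)(X_i)+\langle h_0,k_{X_i}-k_{\widehat X_i}\rangle .
$$

The pointwise bound yields

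$$
\|g-h_0\|_2\le R\sqrt{\lambda_{s+1}}+2R\eta,\qquad \Big(\frac1n\sum_{i\le n}b_i^2\Big)^{1/2}\le W+2R\eta . \tag{10}
$$

*Step 3: use the normal equation.* Let $u=g_V-h_0\in V$, so that $Y_i-g_V(\widehat X_i)=e_i+b_i-u(\widehat X_i)$. The derivative of the objective in (1) at $g_V$ in the direction $u$ vanishes, which reads

$$
\|u\|_n^2=\frac1n\sum_{i\le n}(e_i+b_i)\,u(\widehat X_i)-\xi\langle h_0+u,u\rangle .
$$

Completing the square gives $-\langle h_0+u,u\rangle\le\|h_0\|^2/4\le R^2$. By (7), (9), (10) and Cauchy–Schwarz,

$$
\|u\|_n^2\le(2B+W+2R\eta)\|u\|_n+\xi R^2 .
$$

Thus $\|u\|_n\le2B+W+2R\eta+R\sqrt\xi$. Finally, $\|g_V-g\|_2\le\sqrt2\|u\|_n+\|g-h_0\|_2$ by (9), and (10) completes the proof. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* By Lemma A.2 and Markov's inequality, the event $\{A\le1/4,\ \delta\le\sqrt{\lambda_s}/2\}$ fails with probability at most

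$$
\frac{4K}{\sqrt n}+4\nu+\frac{4\nu}{\sqrt{\lambda_s}}\le\frac{4K}{\sqrt n}+\frac{8\nu}{\sqrt{\lambda_s}} .
$$

On this event, Lemma A.1 lets us apply Lemma A.3 with $V=\widehat V$ and $\eta=\delta$. For every $\xi\ge0$, we obtain $\|\widehat g-g\|_2\le S+2R\sqrt\xi$, where

$$
S=3B+2W+R\sqrt{\lambda_{s+1}}+5R\delta .
$$

By Lemma A.2, $\mathbb ES$ is at most the expression in braces in (2). Markov's inequality for $S$ gives the result. ∎

*Proof of Theorem 3.2.* KK's assumptions imply (C1)–(C3), with $M$, $R$ and $\sigma^2\le\mathbb EY^2$ bounded uniformly in $n$. By (3), $\nu^2\lesssim(N^{-1}+C_{\beta',\theta})/r_s^2$. Hence (4) gives $K/\sqrt n\to0$ and $\nu/\sqrt{\lambda_s}\to0$, so (2) holds with probability at least $1-1/t-o(1)$. Square (2), and use $\lambda_{s+1}\le a^2s^{-q}$ and $K\lesssim s$. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 3.3.* Both $e$ and $f(X)-g(X)=e-\mu$ are orthogonal to $h(X)$ for every $h\in\mathcal H$. With Theorem 3.2, this proves the first claim and shows that

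$$
\mathbb E\{Y-\widehat g(X)\}^2=\sigma^2+\|\widehat g-g\|_2^2=\sigma^2+O_P(R_{s,n,N}^2).
$$

The normal equation in the direction $\widehat g$ gives $\|\widehat g\|_n^2\le n^{-1}\sum_{i\le n}Y_i^2=O_P(1)$. Inequalities (8) and (9) hold on $\widehat V$ with probability tending to one. Hence $\|\widehat g\|_2=O_P(1)$ and $\|\widehat g\|=O_P(\lambda_s^{-1/2})$.

The root mean squared test error at $X$ is therefore $O_P(1)$. Replacing $X$ by $\widehat X$ changes it by at most $\omega\|\widehat g\|=O_P(\omega/\sqrt{\lambda_s})=o_P(1)$. So the two squared errors differ by $O_P(\omega/\sqrt{\lambda_s})$. This is $O_P(C_{\beta',\theta}/r_s^2)$ by (3) and $r_s\le\lambda_s\le1$. ∎

*Proof of Corollary 3.4.* Let $\widehat\Pi$ be the orthogonal projector onto $\widehat V$. For $h\in\widetilde V$, Lemma A.1 gives

$$
\|Qh\|\le\|Q\widehat\Pi h\|+\|h-\widehat\Pi h\|\le(\delta+\varepsilon_{\rm spec})\|h\| .
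$$

Now $\delta+\varepsilon_{\rm spec}=o_P(\sqrt{\lambda_s})$ and $A=o_P(1)$. With probability tending to one, Lemma A.3 therefore applies to $\widetilde V$ with $\eta=\delta+\varepsilon_{\rm spec}$. It gives $\|\widetilde g-g\|_2\le S+2R\sqrt\xi+5R\varepsilon_{\rm spec}$, and $S=O_P(R_{s,n,N})$ by the estimates in Appendix A.3. ∎
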